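# A short proof of the description of 2-integer continuous knapsack polyhedra

Claude

*Autonomous unpublished manuscript*

## Abstract

Agra and Constantino described the convex hull of the knapsack set with positive integer data, two non-negative integer variables and one continuous variable. We give a short proof of their theorem, including the explicit lifting coefficients and the polynomial bounds on the number of facets and on the time needed to list them. The key step is one division with remainder, which shows that each lifting coefficient is attained on the lattice line next to the edge being lifted. It replaces the original analysis by best approximations and Hilbert bases. We also give a complete proof of their description of the integer single node flow set with two arcs.

*Keywords:* Mixed integer programming; Knapsack polyhedra; Lifting; Lattice triangles

## 1. Introduction

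Many cutting planes for mixed integer programs come from small sets whose convex hulls are known exactly. One integer and one continuous variable lead to the mixed integer rounding (MIR) inequality. The next case is

$$Y=\{(y_1,y_2,s): a_1y_1+a_2y_2\le D+s,\ y_1,y_2,s\ge 0,\ y_1,y_2\text{ integer}\},$$

where $a_1,a_2,D$ are positive integers and $D>\max\{a_1,a_2\}$.

Agra and Constantino [1, Theorem 10] proved that every non-trivial facet of $\operatorname{conv}(Y)$ is obtained by lifting an edge of one of two integer knapsack polygons. They also gave formulas for the lifting coefficients [1, Propositions 6–9] in terms of the algorithm of Hirschberg and Wong [2]. According to [1], Rajan [3] obtained an equivalent description from an algorithm of Kannan and a sequence of diophantine approximations; we know that work only through this account. Dash, Günlük and Wolsey [4] later used the results of [1] to treat several bounded continuous variables.

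The hardest part of [1] is the evaluation of the lifting coefficients. It uses a polynomial and a non-polynomial version of the algorithm in [2], best approximation properties, two Hilbert bases, a simultaneous induction and three geometric cases. The proof for the second family of facets is omitted as similar. Completeness then requires an analysis of the signs of the coefficients and a separate argument for unbounded facets.

In Section 2 we obtain these results in three steps:

(i) exchange $s$ with the slack of the knapsack constraint, so that the two families become one;

(ii) use identity (2) below to reduce the lifting problem to minimizing an affine function along one lattice line;

(iii) observe that two of any three points spanning a non-trivial facet lie over the same polygon.

The count in (iii) is taken from [1]. We apply it to feasible points instead of extreme points, which removes both the sign analysis and the unbounded case. The main simplification is (ii). The geometry behind it is classical: a lattice triangle containing no lattice points other than its vertices has area $1/2$. Related arguments occur in Mirebeau's study of discrete convex functions [5], and Basu et al. [6] use the lattice line next to a facet to construct split cuts. Our contribution is the use of this geometry to solve the lifting problem.

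Besides elementary facts on polyhedra and on Euclid's algorithm, we use only Meyer's theorem [7]: the points of a rational polyhedron at which prescribed coordinates are integer have a polyhedral convex hull.

Section 3 extends the description to other signs of the data and to bounds on the integer variables. Section 4 proves the second hull description of [1], that of the flow set with two arcs [1, Theorem 22].

## 2. The convex hull of the 2-integer continuous set

Let $Q=\operatorname{conv}(Y)$ and $g(y)=a_1y_1+a_2y_2-D$, and put

$$Y_\le=\{y\in\mathbb N_0^2: g(y)\le0\},\qquad Y_\ge=\{y\in\mathbb N_0^2: g(y)\ge0\}.$$

Let $t=s-g(y)$ be the slack of the knapsack constraint. A *side* is one of the two choices

$$(\varepsilon,\sigma,S)=(1,\,s,\,Y_\le)\qquad\text{or}\qquad(\varepsilon,\sigma,S)=(-1,\,t,\,Y_\ge).$$

Write $G=\varepsilon g$. On either side $(y,\sigma)$ are affine coordinates on $\mathbb R^3$, and

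$$Y=\{(y,\sigma): y\in\mathbb N_0^2,\ \sigma\ge\max\{0,G(y)\}\},\qquad S=\{y\in\mathbb N_0^2:G(y)\le0\}.\tag{1}$$

An *edge function* of a subset of $\mathbb Z^2$ is a function $h(y)=h_1y_1+h_2y_2+h_0$, with integer coefficients and $\gcd(h_1,h_2)=1$, that is non-positive on the set and vanishes at two or more of its points. Any non-zero affine function with the last two properties is a positive multiple of an edge function. Thus the inequalities $h\le 0$, for $h$ an edge function of $S$, are the normalized facet-defining inequalities of $\operatorname{conv}(S)$.

We call $-y_1$ and $-y_2$ *trivial*. They are the only edge functions of $\mathbb N_0^2$, so a non-trivial edge function of $S$ is positive somewhere on $\mathbb N_0^2$.

**Lemma 1.** *Let $K\subseteq\mathbb R^2$ be convex, let $\Lambda=K\cap\mathbb Z^2$, and let $G$ be any affine function with integer coefficients. Let $h$ be an edge function of $S=\{y\in\Lambda:G(y)\le0\}$ that is positive somewhere on $\Lambda$. Then*

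$$\eta=\min\{G(z): z\in\Lambda,\ h(z)=1\}$$

*exists and is positive, and $G(y)\ge\eta\,h(y)$ for every $y\in\Lambda$ with $h(y)>0$.*

**Proof.** By convexity, $S$ contains two consecutive integer points $u,v$ of the line $h=0$. Let $y\in\Lambda$ with $m=h(y)\ge1$. Since $\gcd(h_1,h_2)=1$, there is $z^0\in\mathbb Z^2$ with $h(z^0)=1$.

The integer vector $mz^0-y-(m-1)u$ is parallel to the line $h=0$, so it is an integer multiple of $v-u$. Write the multiplier as $qm+r$ with $q,r$ integer and $0\le r\le m-1$, and put $z=z^0-q(v-u)$. Then $h(z)=1$ and

$$mz=y+rv+(m-1-r)u.\tag{2}$$

Hence $z$ is a convex combination of $y,u,v$, and so $z\in\Lambda$. Points of $\Lambda$ with $h=1$ lie outside $S$, so $G$ takes positive integer values on them. Therefore $\eta$ exists and is positive. Finally, (2) and $G(u),G(v)\le0$ give $m\eta\le mG(z)\le G(y)$. □

The next lemma is needed only for the complexity statements. Its conclusion is known (see [2]). We include a proof by a standard Euclidean recursion, of the kind used to count lattice points in triangles (see, for example, [8]).

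**Lemma 2.** *For positive integers $a_1,a_2$ and an integer $E$, let $T(a_1,a_2,E)=\{y\in\mathbb N_0^2:a_1y_1+a_2y_2\le E\}$. One can compute in polynomial time a subset with $O(\log(1+\min\{a_1,a_2\}))$ points and the same convex hull.*

**Proof.** Assume $E\ge0$, since otherwise the set is empty, and assume $a_1\le a_2$. Write $a_2=qa_1+r$ with $0\le r<a_1$, and put $m=\lfloor qE/a_2\rfloor$. Consider

$$T'=\{y\in\mathbb N_0^2: y_1+qy_2\le m\},$$

$$T''=\{y\in\mathbb Z^2: y_1+qy_2\ge m+1,\ y_2\ge0,\ a_1y_1+a_2y_2\le E\}.$$

The identity $a_2(y_1+qy_2)-q(a_1y_1+a_2y_2)=ry_1$ shows that $a_1y_1+a_2y_2\le E$ on $T'$ and that $ry_1>0$ on $T''$. Hence $T(a_1,a_2,E)=T'\cup T''$, and $T''$ is empty if $r=0$.

The convex hull of $T'$ is spanned by $(0,0)$, $(m,0)$, $(0,\lfloor m/q\rfloor)$ and $(m\bmod q,\lfloor m/q\rfloor)$. If $r>0$, the unimodular map $y\mapsto(y_1+qy_2-m-1,\ y_2)$ takes $T''$ onto $T(a_1,r,E-a_1(m+1))$, and we recurse. Each step of Euclid's algorithm thus contributes at most four points, and all numbers have polynomial length. □

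Lemma 2 applies directly to $Y_\le$. For $Y_\ge$, put $n_i=\lfloor D/a_i\rfloor$ and $n=(n_1,n_2)$. For an integer $E\ge D$ let

$$B_E=\{y\in\mathbb Z^2:y\le n,\ a_1y_1+a_2y_2\ge E\}=n-T(a_1,a_2,a_1n_1+a_2n_2-E).$$

The points of $B_E$ are non-negative because $a_in_i\le D$. Therefore

$$\operatorname{conv}(Y_\ge)=\operatorname{conv}\big(B_D\cup\{(n_1+1,0),(0,n_2+1)\}\big)+\mathbb R^2_+.\tag{3}$$

We now lift the edges. For the rest of this section, $\eta$ is the number given by Lemma 1 with $\Lambda=\mathbb N_0^2$.

**Proposition 3.** *On either side, let $h$ be a non-trivial edge function of $S$. Then*

$$\eta\,h(y)\le\sigma\tag{4}$$

*defines a facet of $Q$, and $1/\eta=\max\{h(y)/G(y):y\in\mathbb N_0^2,\ G(y)>0\}$.*

**Proof.** Validity and the formula for $1/\eta$ follow from (1) and Lemma 1. Let $u,v\in S$ be distinct zeros of $h$ and let $z$ attain $\eta$. In the coordinates $(y,\sigma)$, the points $(u,0)$, $(v,0)$, $(z,\eta)$ of $Y$ are affinely independent and tight for (4). □

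Write $h=\varepsilon(\alpha_1y_1+\alpha_2y_2-\alpha)$ and $\beta=1/\eta$. On the two sides, (4) reads

$$\alpha_1y_1+\alpha_2y_2\le\alpha+\beta s,\qquad (a_1\beta-\alpha_1)y_1+(a_2\beta-\alpha_2)y_2\le D\beta-\alpha+\beta s.$$

These are families (3) and (5) of [1].

A step $(-\alpha_2,\alpha_1)$ leaves $h$ unchanged and changes $G$ by $\rho=\varepsilon(a_2\alpha_1-a_1\alpha_2)$. Exchanging the two indices reverses the sign of $\rho$, so we may assume $\rho\ge0$.

**Proposition 4.** *Let $h$ be a non-trivial edge function of $S$ with $\rho\ge0$. Then $\alpha_1>0$ and $\eta=G(z)$, where $z\in\mathbb Z^2$ is determined by*

$$0\le z_2<\alpha_1,\qquad \alpha_2z_2\equiv\alpha+\varepsilon\pmod{\alpha_1},\qquad z_1=\frac{\alpha+\varepsilon-\alpha_2z_2}{\alpha_1}.$$

**Proof.** We have $\alpha_i\ge0$ for $i=1,2$. Indeed, in $Y_\ge$ the coordinate $y_i$ can always be raised, and in $Y_\le$ it can be lowered at some point of the non-trivial edge. If $\alpha_1=0$, then $\rho=-a_1<0$ on the side of $Y_\le$, and $h=-y_2$ on the side of $Y_\ge$. Both are excluded.

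The integer points with $h=1$ and $y_2\ge0$ are $z+k(-\alpha_2,\alpha_1)$ for $k\in\mathbb N_0$. By Lemma 1 one of them has $y_1\ge0$, so $z_1\ge0$. Since $\rho\ge0$, the minimum of $G$ is at $k=0$. □

**Remark 5.** The two-case formulas of [1] follow at once. Let $v\in S$ be the zero of $h$ with smallest second coordinate. Then $v_2<\alpha_1$, since otherwise $v+(\alpha_2,-\alpha_1)$ would be a lower zero in $S$. Take integers $e,f$ with $\varepsilon(\alpha_1e-\alpha_2f)=1$ and $0\le f\le\alpha_1$. Then $z=v+(e,-f)$ if $v_2\ge f$, and $z=v+(e-\alpha_2,\alpha_1-f)$ otherwise. Hence

$$\eta=G(v)+\varepsilon(a_1e-a_2f)+\begin{cases}0,&v_2\ge f,\\ \rho,&v_2<f.\end{cases}$$

In the notation of [1], Propositions 7 and 9 there are the choices $(e,f)=(e^{\ell(k)},f^{\ell(k)})$ and $(e,f)=(c^{k(\ell)},d^{k(\ell)})$. Their initial cases, in which $\alpha_1=1$, are the choice $(e,f)=(\varepsilon,0)$. So, as in [1], each coefficient costs only a constant number of operations if the algorithm of [2] is used to find the edges.

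**Theorem 6.** *Let $a_1,a_2,D$ be positive integers with $D>\max\{a_1,a_2\}$. Then $Q$ is described by $y_1,y_2,s,t\ge0$ and the facet-defining inequalities (4), taken over the non-trivial edge functions of $Y_\le$ and $Y_\ge$. There are $O(\log(1+\min\{a_1,a_2\}))$ such inequalities, and they can be computed in polynomial time.*

**Proof.** By Meyer's theorem $Q$ is a polyhedron. It is full-dimensional, projects onto $\mathbb R_+^2$, and is closed under increasing $s$. So a facet other than $y_i\ge0$ is defined by an affine lower bound on $s$.

Such a facet contains three affinely independent points of $Y$. Each has $s=0$ or $t=0$, since otherwise $s$ could be lowered. Choose a side on which two of them have $\sigma=0$, and write the inequality as $\sigma\ge\ell(y)$ with $\ell$ affine. Then $\ell\le0$ on $S$, with equality at two points. If $\ell\equiv0$, the inequality is $\sigma\ge0$.

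Otherwise $\ell=\lambda h$ with $\lambda>0$ and $h$ an edge function of $S$. It is non-trivial, because $\sigma+\lambda y_i\ge0$ does not define a facet. Validity at the point $(z,\eta)$ used in Proposition 3 gives $\lambda\le\eta$. The inequality is therefore a convex combination of $\sigma\ge0$ and (4). As it defines a facet, $\lambda=\eta$.

Lemma 2, formula (3) and a planar convex hull computation give the edge functions and bound their number. By Proposition 4, each $\eta$ then requires the solution of one linear congruence. □

**Example 7.** Consider $21y_1+76y_2\le1154+s$, with the edges listed in [1, Example 11]. Proposition 4, with the indices exchanged where necessary, gives the following table.

| Edge | $z$ | $\eta$ | Facet of $Q$ |
|---|---|---|---|
| $y_1+3y_2\le54$ | $(55,0)$ | 1 | $y_1+3y_2\le54+s$ |
| $2y_1+7y_2\le109$ | $(55,0)$ | 1 | $2y_1+7y_2\le109+s$ |
| $5y_1+18y_2\le274$ | $(55,0)$ | 1 | $5y_1+18y_2\le274+s$ |
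| $3y_1+11y_2\le166$ | $(8,13)$ | 2 | $6y_1+22y_2\le332+s$ |
| $y_1+4y_2\le60$ | $(1,15)$ | 7 | $7y_1+28y_2\le420+s$ |
| $8y_1+29y_2\ge440$ | $(44,3)$ | 2 | $5y_1+18y_2\le274+s$ |
| $5y_1+18y_2\ge274$ | $(15,11)$ | 3 | $6y_1+22y_2\le332+s$ |
| $2y_1+7y_2\ge107$ | $(4,14)$ | 6 | $9y_1+34y_2\le512+s$ |
| $y_1+y_2\ge16$ | $(0,15)$ | 14 | $7y_1+62y_2\le930+s$ |

Up to scaling, these are the inequalities found in [1].

## 3. Other signs and bounds

The proofs of Proposition 3 and of the description in Theorem 6 do not use the signs of the data or the shape of the quadrant. Let $a_1,a_2,D$ be arbitrary integers. Let $\Lambda$ be the set of integer points of a rational polyhedron in $\mathbb R^2$, and assume that $\operatorname{conv}(\Lambda)$ is two-dimensional. Put

$$X=\{(y,s)\in\Lambda\times\mathbb R_+:a_1y_1+a_2y_2\le D+s\}.$$

Define the two sides and $\eta$ with $\Lambda$ in place of $\mathbb N_0^2$. In this section, call an edge function trivial if it is non-positive on all of $\Lambda$.

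**Proposition 8.** *The polyhedron $\operatorname{conv}(X)$ is described by $y\in\operatorname{conv}(\Lambda)$, $s,t\ge0$, and the inequalities (4) for the non-trivial edge functions on both sides. Each of the latter defines a facet.*

**Proof.** Lemma 1 holds for $\Lambda$, so the proof of Proposition 3 is unchanged. In the proof of Theorem 6, the facets that do not involve $s$ now come from $\operatorname{conv}(\Lambda)$. A trivial $h$ is excluded because $\sigma\ge\lambda h(y)$ is then the sum of the valid inequalities $\sigma\ge0$ and $0\ge\lambda h(y)$. The rest of the completeness argument is the same. □

If the constraint is $a_1y_1+a_2y_2\le D-s$ instead, the convex hull is given by $y\in\operatorname{conv}\{y'\in\Lambda:g(y')\le0\}$ and $0\le s\le-g(y)$. Indeed, such a point has $s=-\theta g(y)$ for some $\theta\in[0,1]$, so it is a convex combination of feasible points $(y',-\theta g(y'))$.

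## 4. The single node flow set with two arcs

We return to the assumptions and terminology of Section 2 and consider

$$Z=\{(x,y,s)\in\mathbb R^2\times\mathbb Z^2\times\mathbb R_+: x_1+x_2\le D+s,\ 0\le x_i\le a_iy_i\ (i=1,2)\}.$$

Its convex hull is a full-dimensional polyhedron. Introduce the slacks

$$w_0=D+s-x_1-x_2,\qquad w_1=a_1y_1-x_1,\qquad w_2=a_2y_2-x_2,\qquad w_3=s.$$

They satisfy

$$w_1+w_2+w_3-w_0=g(y),\tag{5}$$

and $y$ together with any three of them forms a system of affine coordinates on $\mathbb R^5$. The *trivial inequalities* are $x_i\ge0$ and $w_k\ge0$. Put

$$S_0=Y_\le,\qquad S_1=\{y\in Y_\ge:y_2\le n_2\},\qquad S_2=\{y\in Y_\ge:y_1\le n_1\},\qquad S_3=Y_\ge.$$

For $y\in S_k$, let $p_k(y)$ be the point over $y$ with $w_k=|g(y)|$ and all other slacks zero. These are exactly the points of $Z$ with at most one positive slack, and we call them *pure*. Let $r^0,r^1,r^2$ be the unit vectors of the variables $s,y_1,y_2$ in $(x,y,s)$-space.

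**Lemma 9.** *$\operatorname{conv}(Z)$ is the sum of the convex hull of the pure points and the cone generated by $r^0,r^1,r^2$.*

**Proof.** The sum is convex and lies in $\operatorname{conv}(Z)$. We show that it contains $Z$, by induction on $y_1+y_2$. The points of $Z$ over a fixed $y$ form a polyhedron with recession cone generated by $r^0$, so it suffices to consider a vertex of that polyhedron.

If $x_i=0<y_i$ for some $i$, subtract $r^i$ and use induction. Otherwise $w_i>0$ implies $x_i>0$ for $i=1,2$. Two positive slacks could then be perturbed in both directions while keeping (5) and feasibility. So the vertex is pure. □

Call an edge function $h$ of $S_j$ *admissible* if it is non-trivial and, when $j\ne0$, no $y\in S_j$ has $h(y)=g(y)=0$. For such $h$ consider

$$h(y)\le\sum_{k\ne j}\beta_kw_k,\qquad \beta_k=\sup\left\{\frac{h(y')}{|g(y')|}:y'\in S_k,\ g(y')\ne0\right\}.\tag{6}$$

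For $j=0,1,2,3$ these are families (14), (16), (18) and (20) of [1].

**Proposition 10.** *For admissible $h$, inequality (6) defines a facet of $\operatorname{conv}(Z)$. There are $O(\log(1+\min\{a_1,a_2\}))$ such inequalities, and they can be computed in polynomial time.*

**Proof.** *Computation.* Let $P_k=\operatorname{conv}\{y\in S_k:g(y)\ne0\}$. Then $P_0=\operatorname{conv}T(a_1,a_2,D-1)$. For $k\ge1$, each vertex of $P_k$ is a vertex of $\operatorname{conv}(B_{D+1})$ or one of

$$(n_1+1,0),\quad(n_1+1,n_2),\quad(0,n_2+1),\quad(n_1,n_2+1).$$

The extreme directions are the unit vector $\mathbf e_k$ for $k=1,2$, and both unit vectors for $k=3$. The same holds for $\operatorname{conv}(S_k)$ with $B_D$ in place of $B_{D+1}$. So Lemma 2 yields all these polygons and bounds the number of their edges.

On $P_k$ the function $|g|$ is affine and at least $1$. Hence $\beta_k$ is the largest of the values of $h/|g|$ at the vertices of $P_k$ and the ratios $h_i/a_i$ for its extreme directions $\mathbf e_i$.

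*Validity.* Put $\beta_j=0$ and $L=\sum_k\beta_kw_k-h(y)$. Then $L(p_k(y))=\beta_k|g(y)|-h(y)\ge0$. If $k=j$ or $g(y)=0$, this holds because $y\in S_j$, and otherwise it holds by the definition of $\beta_k$. Since $p_i(y+m\mathbf e_i)=p_i(y)+mr^i$ for $i=1,2$ and all $m\in\mathbb N_0$, the function $L$ does not decrease along $r^1$ or $r^2$.

By Lemma 9 it remains to show that $\beta_0+\beta_3$, the slope along $r^0$, is non-negative. For $j\in\{0,3\}$ this follows from Proposition 3. By symmetry let $j=1$, and take a zero $y\in S_1$ of $h$. Then $g(y)>0$, so $\beta_3\ge0$. As $S_1+\mathbf e_1\subseteq S_1$, we have $h_1\le0$, so $y'=(0,y_2)\in S_0$ has $h(y')\ge0$. If $g(y')=0$, then $y'\in S_1$ would contradict admissibility. Hence $\beta_0\ge0$.

*Dimension.* Two zeros $u,v\in S_j$ of $h$ give tight points $p_j(u)$ and $p_j(v)$. For each $k\ne j$ there is also a tight point with $w_k>0$ and $w_l=0$ for $l\notin\{j,k\}$. If $\beta_k$ is attained at $y$, take $p_k(y)$. Otherwise $\beta_k=h_i/a_i$ for an extreme direction $\mathbf e_i$ of $P_k$, and we add to $p_j(u)$ the recession direction $p_k(y+\mathbf e_i)-p_k(y)$, with any $y\in S_k$. These five points are affinely independent. □

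**Remark 11.** The description in [1] also lists the MIR inequalities

$$\theta_i(y_i-n_i)\le s+w_i,\qquad \theta_i=a_i(n_i+1)-D,\qquad i=1,2.$$

They are valid because $s+w_i\ge a_iy_i-D\ge\theta_i(y_i-n_i)$ whenever $y_i>n_i$. When $h=y_i-n_i$ is admissible, (6) is this inequality. Indeed, $g(y)\ge\theta_i(y_i-n_i)$ for $y_i>n_i$, with equality at $(n_i+1)\mathbf e_i$. So $\beta_i=\beta_3=1/\theta_i$, while the remaining coefficient is zero. By the next theorem, no separate family is needed.

**Theorem 12.** *Let $a_1,a_2,D$ be positive integers with $D>\max\{a_1,a_2\}$. Then $\operatorname{conv}(Z)$ is described by the trivial inequalities and the inequalities (6) for admissible $h$. Every non-trivial facet has a representation (6) in which all three suprema are attained.*

**Proof.** Let $L\ge0$ define a non-trivial facet $F$. Each trivial inequality is strict at some point of $F\cap Z$. Let $\lambda_i,\mu_i,\nu$ be the coefficients of $x_i,y_i,s$ in $L$. By Lemma 9, $\mu_i,\nu\ge0$.

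Lowering $x_i$ at a point of $F\cap Z$ with $x_i>0$ shows that $\lambda_i\le0$. If $\nu=0$, raising $x_i$ and $s$ equally at a point of $F\cap Z$ with $w_i>0$ gives $\lambda_i=0$ for $i=1,2$. Then $L\ge0$ would follow from $y\ge0$, and so from the trivial inequalities. Hence $\nu>0$.

We claim that the pure points of $F$ span its affine hull. By Lemma 9, $F$ is generated by these points and the directions $r^i$, $i\in\{1,2\}$, with $\mu_i=0$. These directions do not change $w_0$, so $F$ contains a point $p_0(\bar y)$ with $g(\bar y)<0$. Suppose $\mu_1=0$. Raising $y_1$ by one and $x_1$ slightly at this point gives $\lambda_1=0$. For all large integers $m$, the pure point $p_1(m,\bar y_2)$ differs from $p_0(\bar y)$ only in $x_1$ and $y_1$, so it lies in $F$. Consecutive such points differ by $r^1$. The same argument applies to $r^2$, and the claim follows.

Thus $F$ contains at least five pure points and, for each $k$, a pure point with $w_k>0$. Two of the pure points have the form $p_j(u),p_j(v)$ with the same $j$ and $u\ne v$. Choose $j=0$ if possible, and write

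$$L=\sum_k c_kw_k-\ell(y),\qquad c_j=0,$$

with $\ell$ affine. Evaluating $L$ at the pure points shows that $\ell\le0$ on $S_j$, that $\ell(u)=\ell(v)=0$, and that

$$c_k=\max\{\ell(y)/|g(y)|:y\in S_k,\ g(y)\ne0\}\qquad(k\ne j).$$

Since $L\not\equiv0$, we have $\ell\not\equiv0$. After scaling, $\ell$ is an edge function $h$ of $S_j$, and $L\ge0$ has the form (6).

It remains to check admissibility. If $h=-y_i$, then $c_0=c_3=0$, whereas $c_0+c_3=\nu>0$. If $j\ne0$ and $h(y)=g(y)=0$ for some $y\in S_j$, then $p_j(y)=p_0(y)$ and $p_0(\bar y)$ are distinct points of $F$, so we would have chosen $j=0$. □

Setting $s=0$ in this description gives the convex hull of the flow set without the variable $s$, because $s=0$ defines a face of $\operatorname{conv}(Z)$.

## References

[1] A. Agra, M. Constantino, Description of 2-integer continuous knapsack polyhedra, Discrete Optimization 3 (2006) 95–110.

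[2] D. Hirschberg, C. Wong, A polynomial-time algorithm for the knapsack problem with two variables, Journal of the Association for Computing Machinery 23 (1976) 147–154.

[3] D. Rajan, Designing capacitated survivable networks: Polyhedral analysis and algorithms, Ph.D. Thesis, University of California, Berkeley, 2004.

[4] S. Dash, O. Günlük, L.A. Wolsey, The continuous knapsack set, Mathematical Programming 155 (2016) 471–496.

[5] J.-M. Mirebeau, Adaptive, anisotropic and hierarchical cones of discrete convex functions, arXiv:1402.1561, 2014.

[6] A. Basu, M. Conforti, M. Di Summa, H. Jiang, Split cuts in the plane, arXiv:2003.05022, 2020.

[7] R.R. Meyer, On the existence of optimal solutions to integer and mixed-integer programming problems, Mathematical Programming 7 (1974) 223–235.

[8] H. Yanagisawa, A simple algorithm for lattice point counting in rational polygons, IBM Research Report RT0622, 2005.
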